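# Ordered boosting stops by itself

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares boosting that is never stopped converges to the least-squares fit, noise included. The most successful modification of ordered boosting, *Soft–Plain*, differs from it only in how splits are chosen. We ask where this algorithm converges. In two designs with $p$ decision stumps, we prove that it stops learning by itself, at a point set by a birthday paradox. On pure noise it uses only of order $\sqrt p$ stumps, with a Rayleigh limit law when there is one permutation. For sparse signals, the number $K$ of stumps it ever uses and the number $K_0$ of irrelevant ones among them satisfy $K_0K\asymp p$. With $q$ relevant stumps, its limit has excess risk $O_P(\sigma^2(q+\sqrt p)\log p/n)$, against $\sigma^2p/n$ for plain boosting. For $\sqrt p\le q\le p^{1-\delta}$ this is the sparse minimax rate. It is reached without a stopping rule, a validation set, or knowledge of $q$ or of the noise level $\sigma$.

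## 1 Introduction

Gradient boosting is usually regularized by limiting the number of iterations. Guarantees for least-squares boosting accordingly come with a rule that says when to stop [Zhang and Yu, 2005, Bühlmann, 2006, Stankewitz, 2022].

Dorogush et al. [2017] introduced *ordered boosting*, the basis of CatBoost, in which the residual of an example is computed by a model trained on the preceding examples. Of their nine tree-based modifications, *Soft–Plain* was the best on three of four datasets. Their unbiasedness theorem cannot explain this: it takes the tree structures as given, and with given structures *Soft–Plain* coincides with plain boosting.

In this paper, we ask whether the ordered choice of splits changes only the path to the least-squares fit or also the destination. We show that it changes the destination. Fitting a stump replaces its ordered score by an essentially fresh random score (Sec. 1.2). Eventually a fitted stump draws a score that no other stump can beat, and the algorithm keeps choosing it although it has nothing left to teach.

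We analyze this effect in two designs (Sec. 2) and explain its connection to the birthday paradox (Sec. 3). We determine the threshold at which learning stops, the number of stumps used, and the risk of the limit (Sec. 4). The proofs rest on an approximation of the split scores that holds uniformly over infinitely many iterations (Sec. 5). To our knowledge, this is the first description of the limit of ordered boosting with learned splits.

### 1.1 Background on ordered boosting

Consider a dataset $\{(X_i,Y_i)\}_{i=1}^n$, the squared loss, and $p$ stumps, each dividing the feature space into two leaves. Fix a step size $\alpha\in(0,1)$. A *plain step* with stump $j$ adds to a model, in each leaf, $\alpha$ times the mean residual of that model's training examples in the leaf. The mean of an empty set is zero.

*Soft–Plain* [Dorogush et al., 2017, Algorithm 3] draws $s$ independent uniform permutations. It keeps an output model $F$, trained on all examples, and supporting models $M_{r,i}$, trained on the first $i-1$ examples of permutation $r$. All models start at zero. An iteration has three parts.

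1. Pick a permutation $r$, number the examples in its order, and put $G_i=Y_i-M_{r,i}(X_i)$.
2. Let $\Delta_{ij}$ be the mean of those $G_l$, $l<i$, that share a leaf of stump $j$ with example $i$. Choose a stump minimizing $\sum_i(G_i-\Delta_{ij})^2$, that is, maximizing the *gain*
$$\Gamma_{r,j}=\sum_i\left(G_i^2-(G_i-\Delta_{ij})^2\right).\tag{1}$$
3. Make a plain step with this stump in $F$ and in every supporting model.

Our results hold however $r$ is picked and ties are broken.

A plain step maps the residual vector $x$ to $x-\alpha P_jx$, where $P_j$ is an orthogonal projection. We use the following theorem of Güntürk and Thao [2019]. For finitely many orthogonal projections in a Euclidean space, there is a constant $C$, depending on them and on $\alpha$, such that every sequence $x_{t+1}=x_t-\alpha P_{j_t}x_t$ satisfies
$$\sum_t\|x_{t+1}-x_t\|\le C\|x_0\|.\tag{2}$$
In particular, the output model always has a limit $F^\infty$.

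### 1.2 The gain of a fitted stump

For $v\in\mathbb R^N$, let $(Hv)_l$ be the mean of $v_1,\dots,v_{l-1}$. The updating formula $\sum_l(v_l-\bar v)^2=\sum_l\frac{l-1}{l}(v-Hv)_l^2$ gives
$$\|v\|^2-\|v-Hv\|^2=\frac1N\Big(\sum_lv_l\Big)^2-\Pi(v),\qquad \Pi(v):=\sum_l\frac{(v-Hv)_l^2}{l}.\tag{3}$$
Thus each leaf contributes to (1) its usual least-squares gain minus a penalty.

Consider one leaf in isolation, with targets $y\in\mathbb R^N$. After $a$ steps its ordered residuals are $y-\lambda(a)Hy$, where
$$\lambda(a):=1-(1-\alpha)^a.$$
Their sum is $(1-\lambda)\sum_ly_l+\lambda\sum_lu_ly_l$, with $u_l=1-\sum_{k=l}^{N-1}1/k$. Writing $h_N$ for the harmonic numbers and exchanging sums, we find
$$\sum_lu_l=1,\qquad\sum_lu_l^2=N-h_{N-1},\qquad|u_l|\le1+\log(N/l).\tag{4}$$
So $u$ is almost orthogonal to the all-ones vector and has almost the same length. In plain boosting, the residual sum of a fitted leaf tends to zero. Here it tends to an almost independent copy of the original noise sum.

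## 2 Two synthetic designs

Let $Y_i=f^*(X_i)+\sigma\varepsilon_i$, with i.i.d. standard normal noise independent of the features. The signal is described by standardized effects $\theta_1,\dots,\theta_p$, of which $q\le p^{1-\delta}$ are nonzero. We let $p\to\infty$ with $\alpha$, $s$ and constants $\delta,D>0$ fixed. The effects may vary with $p$.

**Categorical design.** One feature has $p$ levels, each occurring $m$ times, so $n=mp$. Stump $j$ separates level $j$ from the rest, and $\theta_j=\sqrt m\,f^*(j)/\sigma$. We assume
$$\log^{11}p\le m\le p^D,\qquad|f^*(j)|\le\sigma,\qquad\sum_j|\theta_j|\le p^{1-\delta}.$$
The algorithm is exactly that of Sec. 1.1.

**Binary design.** The $X_i$ are i.i.d. uniform on $\{-1,1\}^p$, stump $j$ splits on coordinate $j$, and $f^*(x)=\sigma n^{-1/2}\sum_j\theta_jx_j$. The sizes of the effects are unrestricted. We omit the first $n_0$ terms of (1), where $n_0\to\infty$ arbitrarily slowly and $n_0/n\to0$. Such an omission is an option in Prokhorenkova et al. [2018]. Here $n$ tends to infinity first: the results hold when $n\ge n^*(p,\theta)$ for a suitable function $n^*$.

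In both designs, the excess risk is $\mathcal R(F)=\mathbb E_X(F(X)-f^*(X))^2$ for a uniform test point $X$.

Each step of plain boosting lowers the training loss by a fixed multiple of the largest least-squares gain, so that gain tends to zero. Hence plain boosting converges to the least-squares fit. It uses at least $p-1$ stumps and has risk $(1+o_P(1))\sigma^2p/n$.

## 3 Why the algorithm stops

We begin with a simplified model. Give the stumps i.i.d. continuous scores and always choose the highest. When a stump is first chosen, replace its score permanently by an independent copy.

More than $k$ stumps are used exactly when the first $k$ replacements all fall below the $(k+1)$-st largest original score. By exchangeability, this has probability
$$\binom p{k+1}\Big/\binom{p+k}{k+1},$$
which tends to $e^{-x^2}$ when $k/\sqrt p\to x$. As in the birthday problem, there are $k$ opportunities to stop, each with probability about $k/p$.

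In the actual algorithm, scores change gradually and depend on the permutation. The following deterministic lemma handles both features. Below, $a_j$ is the number of times stump $j$ has been chosen so far.

**Lemma 1** *Let $\gamma_{r,j}(a)$, $a=0,1,\dots$, be bounded real numbers. Suppose that at each iteration the current permutation $r$ and the chosen stump $j$ satisfy $\gamma_{r,j}(a_j)\ge\gamma_{r,l}(a_l)-\eta$ for all $l$. Put*
$$\ell^-=\min_r\max_j\inf_a\gamma_{r,j}(a),\qquad\ell^+=\max_j\inf_a\max_r\gamma_{r,j}(a).$$

*(i) At each iteration, the chosen stump has $\gamma_{r,j}(a_j)\ge\ell^--\eta$.*

*(ii) For each $l$, the infimum of $\min_r\gamma_{r,l}(a_l)$ over all iterations is at most $\ell^++\eta$.*

*Proof.* For (i), compare $j$ with the stump $l$ that maximizes $\inf_a\gamma_{r,l}(a)$. This uses the hypothesis only at the current iteration.

For (ii), call the infimum $b$. Every chosen stump has $\max_r\gamma_{r,j}(a_j)\ge b-\eta$. Some stump is chosen infinitely often, hence at every count $a$. Therefore $\ell^+\ge b-\eta$. ∎

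Note that $\ell^-\le\ell^+$, with equality when $s=1$.

## 4 Theoretical guarantees on the limit model

Run *Soft–Plain* forever in either design. Let $K$ be the number of distinct stumps it uses, and let $K_0$ count those with $\theta_j=0$. We write $a\asymp_Pb$ when both $a/b$ and $b/a$ are bounded in probability.

**Definition.** With $Z$ standard normal, the *birthday threshold* is the unique $\tau>0$ such that
$$\mathbb P(|Z|>\tau)\sum_{j=1}^p\mathbb P(|\theta_j+Z|>\tau)=1.$$

**Theorem 1** *We have $K\asymp_P\sum_j\mathbb P(|\theta_j+Z|>\tau)$ and $K_0\asymp_Pp\,\mathbb P(|Z|>\tau)$. In particular,*
$$K_0K\asymp_Pp\qquad\text{and}\qquad K_0=O_P(\sqrt p).$$
*The probability that a given stump $j$ is used tends to one if $|\theta_j|-\tau\to+\infty$, and to zero if $|\theta_j|-\tau\to-\infty$.*

On pure noise, $\tau\sim\sqrt{\log p}$ and $K\asymp_P\sqrt p$. If all $q\ge1$ nonzero effects have size at least $\sqrt{2\log p}$, then $K_0\asymp_P\min(\sqrt p,\,p/q)$. More signal thus produces fewer false splits, since every fitted stump is another opportunity to stop. In general, the false fraction $K_0/K$ is of order $p/K^2$, which can be read off the trained model.

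**Theorem 2** *Let $f^*=0$ and $s=1$. With probability tending to one, the same stump is chosen at all sufficiently late iterations. For every $x>0$,*
$$\mathbb P(K>x\sqrt p)\to e^{-\kappa x^2/2}.$$
*In the binary design, $\kappa=1$. In the categorical design,*
$$\kappa=\frac{\mathbb Ee^{-(\xi_0+\xi_1)/2}}{(\mathbb Ee^{-\xi_0/2})^2}\in(0,\infty),\qquad\xi_k=\sum_{l\ge1}\frac{((I-H)^{k+1}\varepsilon)_l^2-1}{l},$$
*where $\varepsilon$ is an infinite standard normal sequence.*

Neither limit depends on the step size.

**Theorem 3** *The limit model satisfies*
$$\mathcal R(F^\infty)=O_P\left(\frac{\sigma^2(q+\sqrt p)\log p}{n}\right).$$
*If $f^*=0$, then $\mathcal R(F^\infty)\asymp_P\sigma^2\sqrt p\,\log p/n$.*

In this scaling, the minimax risk for $q$-sparse normal means is of order $\sigma^2q\log(p/q)/n$ [Donoho et al., 1992]. Theorem 3 matches it for $\sqrt p\le q\le p^{1-\delta}$. Its second statement shows that the term $\sqrt p$ cannot be removed. Throughout both designs, the risk is polynomially smaller in $p$ than that of the limit of plain boosting.

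## 5 Reduction to independent scores

The algorithm is scale equivariant, so from now on $\sigma=1$. Put $L=\log p$. Constants $c,C>0$ may depend on $\alpha,s,\delta,D$ and may change from line to line.

**Definition.** *Ideal scores* are random functions
$$g_{r,j}(\lambda)=\big((1-\lambda)(\theta_j+Z_j)+\lambda Z'_{r,j}\big)^2-\xi_{r,j}(\lambda),\qquad\lambda\in[0,1],\tag{5}$$
with the following properties.

1. The collections of variables belonging to different $j$ are independent.
2. For each $r,j$, the three objects $Z_j$, $Z'_{r,j}$ and $(\xi_{1,j},\dots,\xi_{s,j})$ are independent, and the first two are standard normal.
3. Each $\xi=\xi_{r,j}$ is continuous and convex. For all $\lambda\in[0,1]$ and $x\ge0$,
$$\mathbb E\xi(\lambda)\le C,\qquad\mathbb Ee^{-x\xi(\lambda)}\le e^{2x^2},\qquad\mathbb P(\xi(\lambda)>CL)\le p^{-2}.$$

Given ideal scores, define the set of *candidates*
$$A=\{j:\theta_j\ne0\ \text{ or }\ \max_rg_{r,j}(0)>L/2\}.$$
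Let $[x]$ be the point of the interval $[2L/3,L^2]$ nearest to $x$. Let $\phi_j$ be the standardized fitted effect. It is $\sqrt m\,F(j)$ in the categorical design, and $\sqrt n$ times the coefficient of $x_j$ in $F$ in the binary design.

**Proposition 1** *In both designs, ideal scores can be constructed jointly with the data so that, for some deterministic $\eta\to0$, the following holds with probability tending to one. After every finite sequence of stumps from $A$, and for each $r$, there is a number $c_r$ such that, for all $j$,*
$$\big|[\Gamma_{r,j}-c_r]-[g_{r,j}(\lambda_j)]\big|\le\eta/2,\qquad|\phi_j-\lambda_j(\theta_j+Z_j)|\le\eta,$$
*where $\lambda_j=\lambda(a_j)$.*

The proposition covers all sequences at once, so it applies to the sequence that the algorithm chooses from the data. The supplementary materials contain its proof and those of the theorems.

## 6 Related work

The theorem of Dorogush et al. [2017] concerns prescribed structures. Prokhorenkova et al. [2018] compute the bias of two plain steps with prescribed stumps. Their version of ordered boosting keeps the supporting models and the plain leaf values, but scores splits by a cosine similarity, which our theorems do not cover. Neither paper describes the long-run choice of splits.

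Early stopping is analyzed by Zhang and Yu [2005] and Bühlmann [2006]. Stankewitz [2022] obtains adaptive sparse rates for orthogonal matching pursuit with a rule based on an estimated noise level. Those results allow more general designs, but need a stopping rule. Rogozhnikov and Likhomanenko [2017] regularize an infinite ensemble by changing the update. Here the update is the ordinary one, and the regularization comes entirely from the choice of splits.

The closest mechanism is *probing* [Thomas et al., 2017], which adds permuted copies of the features and halts boosting when a copy is selected. Knockoffs [Barber and Candès, 2015] also use artificial controls. *Soft–Plain* in effect creates one probe for each stump it fits, and this growing supply of probes produces the square root.

Several of our ingredients are classical. The near-orthogonality in (4) reflects the independence of recursive residuals from the final least-squares estimate [Brown et al., 1975]. Identity (3) is a case of the predictive least-squares decomposition studied by Wei [1992]. Lemma 1 resembles the running-minimum argument for index policies [Weber, 1992].

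## 7 Conclusions

In the designs studied here, ordered split selection prevents boosting from finishing the fit. It imposes a threshold that adapts to the noise level and the signal, and the resulting model obeys $K_0K\asymp_Pp$.

Our analysis is limited to stumps and a fixed set of permutations, without feature subsampling or bootstrap weights. We have not determined how much of the empirical advantage of *Soft–Plain* is due to this effect. For binary features, the case $n_0=0$ and the case of $p$ comparable to $n$ remain open.

## References

R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43(5), 2015.

R. L. Brown, J. Durbin, and J. M. Evans. Techniques for testing the constancy of regression relationships over time. *Journal of the Royal Statistical Society B*, 37(2), 1975.

P. Bühlmann. Boosting for high-dimensional linear models. *The Annals of Statistics*, 34(2), 2006.

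D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern. Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society B*, 54(1), 1992.

A. V. Dorogush, A. Gulin, G. Gusev, N. Kazeev, L. Ostroumova Prokhorenkova, and A. Vorobev. Fighting biases with dynamic boosting. *arXiv:1706.09516v1*, 2017.

C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. *arXiv:1901.07516*, 2019.

L. Prokhorenkova, G. Gusev, A. Vorobev, A. V. Dorogush, and A. Gulin. CatBoost: unbiased boosting with categorical features. In *Advances in Neural Information Processing Systems*, 2018.

A. Rogozhnikov and T. Likhomanenko. InfiniteBoost: building infinite ensembles with gradient descent. *arXiv:1706.01109*, 2017.

B. Stankewitz. Early stopping for $L^2$-boosting in high-dimensional linear models. *arXiv:2210.07850*, 2022.

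J. Thomas, T. Hepp, A. Mayr, and B. Bischl. Probing for sparse and fast variable selection with model-based boosting. *arXiv:1702.04561*, 2017.

R. Weber. On the Gittins index for multiarmed bandits. *The Annals of Applied Probability*, 2(4), 1992.

C. Z. Wei. On predictive least squares principles. *The Annals of Statistics*, 20(1), 1992.

T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *The Annals of Statistics*, 33(4), 2005.

## Supplementary materials

We abbreviate "with probability tending to one" to w.h.p. For ideal scores, convexity and union bounds show that w.h.p., for all $r,j,\lambda$,
$$|Z_j|,\,|Z'_{r,j}|\le C\sqrt L,\qquad\xi_{r,j}(\lambda)\le CL,\qquad\xi_{r,j}(0)\ge-C\sqrt L.\tag{6}$$

### Tails of the ideal scores

Put $\psi_\theta(y)=\mathbb P((\theta+Z)^2>y)$ and $\psi=\psi_0$, so that $\psi_\theta\ge\psi$. For all real $y$ and all $x\ge0$,
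$$\psi_\theta(y)\le4e^x\psi_\theta(y+x).\tag{7}$$
Indeed, the density $f(y)=(2\pi y)^{-1/2}e^{-(y+\theta^2)/2}\cosh(\theta\sqrt y)$ satisfies $f(y)\le e^xf(y+x)$ for $y\ge1$. For $y<1$, use $\psi_\theta(1)>1/4$. The same density gives $\psi(y+x)\le e^{-x/2}\psi(y)$ for $x,y\ge0$.

**Lemma 2** *For all $r,j,\ell$,*
$$c\,\psi_{\theta_j}(\ell)\le\mathbb P\big(\min_rg_{r,j}(0)>\ell\big)\le\mathbb P\big(\max_rg_{r,j}(0)>\ell\big)\le C\psi_{\theta_j}(\ell),$$
$$c\,\psi_{\theta_j}(\ell)\psi(\ell)\le\mathbb P\big(\inf_ag_{r,j}(\lambda(a))>\ell\big)\le\mathbb P\big(\inf_a\max_rg_{r,j}(\lambda(a))>\ell\big)\le C\psi_{\theta_j}(\ell)\psi(\ell).$$

*Proof.* Drop the index $j$ and write $x_-=\max(-x,0)$. By (7), given the functions $\xi_r$, the event $g_r(0)>\ell$ has probability at most $4e^{\xi_r(0)_-}\psi_\theta(\ell)$. The event $g_{r'}(1)>\ell$ is conditionally independent of it and has probability at most $4e^{\xi_{r'}(1)_-}\psi(\ell)$. The last event in the lemma requires both, for some $r,r'$. Property 3, Cauchy–Schwarz and a union bound give the upper bounds.

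Property 3 also bounds $\mathbb E|\xi_r(\lambda)|$. By Markov's inequality and convexity, there is a constant $b\ge0$ such that, with probability at least $1/2$, every $\xi_r$ is at most $b$ on $[0,1]$. On this event, $(\theta+Z)^2>\ell+b$ implies $\min_rg_r(0)>\ell$. If in addition $(Z'_r)^2>\ell+b$ and $Z'_r$ has the sign of $\theta+Z$, then $\min_\lambda g_r(\lambda)>\ell$. Independence and (7) give the lower bounds. ∎

### Proof of Theorem 1

Put $\Psi=\sum_j\psi_{\theta_j}$ and $\ell_0=\tau^2$, so that $\Psi(\ell_0)\psi(\ell_0)=1$. Since $p\psi\le\Psi\le q+p\psi$,
$$\frac1{q+\sqrt p}\le\psi(\ell_0)\le\frac1{\sqrt p}.$$
Hence $(1-o(1))L\le\ell_0\le2L$, and $\Psi(\ell_0)\ge p\psi(\ell_0)\to\infty$.

Define $\ell^\pm$ as in Lemma 1 from the numbers $g_{r,j}(\lambda(a))$. For fixed $x>0$, the product $\Psi\psi$ is at most $e^{-x/2}$ at $\ell_0+x$ and at least $e^{x/2}$ at $\ell_0-x$. Lemma 2 and independence over $j$ give
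$$\mathbb P(\ell^+>\ell_0+x)\le Ce^{-x/2},\qquad\mathbb P(\ell^-\le\ell_0-x)\le s\exp(-ce^{x/2}).$$
Thus $\ell^\pm=\ell_0+O_P(1)$.

Work on the event of Proposition 1, with $0.9L\le\ell^-\le\ell^+\le2.1L$. Clipping is monotone and commutes with the operations defining $\ell^\pm$. So, as long as only candidates have been chosen, the next choice satisfies the hypothesis of Lemma 1 with $\gamma_{r,j}(a)=[g_{r,j}(\lambda(a))]$. By part (i), a stump chosen for the first time has $g_{r,j}(0)\ge\ell^--\eta>L/2$, so it is a candidate too.

By induction, only candidates are ever chosen, and both parts of Lemma 1 apply. The set $U$ of used stumps therefore satisfies
$$\{j:\min_rg_{r,j}(0)>\ell^++\eta\}\subseteq U\subseteq\{j:\max_rg_{r,j}(0)\ge\ell^--\eta\}.\tag{8}$$

Fix a large $x$. Except with arbitrarily small probability, the two thresholds in (8) can be replaced by $\ell_0+x$ and $\ell_0-x$. The sizes of the resulting sets are sums of independent indicators. By Lemma 2 and (7), their means are of order $\Psi(\ell_0)$, with constants depending on $x$. Restricted to $\theta_j=0$, their means are of order $p\psi(\ell_0)$. Both orders tend to infinity, so Chebyshev's inequality gives the claims about $K$ and $K_0$. Multiplying gives $K_0K\asymp_Pp$, and $K_0^2\le K_0K$.

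Finally, if $|\theta_j|-\tau\to\pm\infty$, then $g_{r,j}(0)-\ell_0\to\pm\infty$ in probability for every $r$. Now apply (8). ∎

### Proof of Theorem 2

Here $\ell^-=\ell^+=:\ell^*$. In the constructions below, the scores $g_j$ are i.i.d. and $(\xi(0),\xi(1))$ converges in law to a pair $(\xi_0,\xi_1)$. In the categorical design, it is the pair in the theorem. In the binary design, it is a pair of independent $\chi_1^2$ variables, for which the ratio defining $\kappa$ equals one.

Let $\ell\to\infty$ and $E=\{g(0)>\ell,\ g(1)>\ell\}$. We have $\psi(\ell+x)/\psi(\ell)\to e^{-x/2}$ locally uniformly in $x$. Inequality (7) and property 3 provide uniform integrability, so
$$\mathbb P(g(0)>\ell)\sim\psi(\ell)\,\mathbb Ee^{-\xi_0/2},\qquad\mathbb P(E)\sim\psi(\ell)^2\,\mathbb Ee^{-(\xi_0+\xi_1)/2}.$$

The ratio $\mathbb P(E\mid\xi)/\mathbb P(E)$ has bounded second moment. Hence $\xi(0),\xi(\alpha),\xi(1)$ remain tight conditionally on $E$. Under this conditioning, $g(0)-\ell$ and $g(1)-\ell$ converge to exponential variables, and $|Z|,|Z'|=\sqrt\ell+o_P(1)$. The signs of $Z,Z'$ are uniform and independent of each other, of $|Z|,|Z'|$ and of $\xi$.

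If the signs agree, then $Z-Z'=o_P(1)$. By convexity of $\xi$,
$$g(\lambda)\ge(1-\lambda)g(0)+\lambda g(1)-(Z-Z')^2/4,$$
so $\min_\lambda g(\lambda)>\ell$ with conditional probability tending to one. If the signs differ, then $g(\alpha)=(1-2\alpha)^2\ell+o_P(\ell)$, which is below $\ell$ with conditional probability tending to one. Since $\lambda(1)=\alpha$, we conclude that
$$\mathbb P\big(\inf_ag(\lambda(a))>\ell\big)\sim\tfrac12\mathbb P(E)\sim\tfrac\kappa2\,\mathbb P(g(0)>\ell)^2.\tag{9}$$

Choose $\ell_x$ with $\mathbb P(g(0)>\ell_x)=x/\sqrt p$. The number of $j$ with $g_j(0)>\ell_x$ is $(x+o_P(1))\sqrt p$. By (9), $\mathbb P(\ell^*\le\ell_x)\to e^{-\kappa x^2/2}$. Also $\ell_{x'}-\ell_x\to2\log(x/x')$, while $\eta\to0$. Applying (8) with $x'$ arbitrarily close to $x$ on either side proves the limit law.

By (9), the variables $\inf_ag_j(\lambda(a))-\ell_1$ are i.i.d., and $p$ times their probability of exceeding $y$ tends to $\kappa e^{-y}/2$. Their two largest values therefore converge to the top two points of a Poisson process with continuous intensity. W.h.p. these values differ by more than $\eta$. By Lemma 1(i), a stump chosen infinitely often has $\inf_ag_j(\lambda(a))\ge\ell^*-\eta$, so there is only one. ∎

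### Proof of Theorem 3

By Lemma 1(ii), each stump $j$ reaches a count $a$ at which $g_{r,j}(\lambda(a))\le3L$ for some $r$. Then (5) and (6) give $(1-\lambda(a))|\theta_j+Z_j|\le C\sqrt L$. Since $\lambda_j$ never decreases, Proposition 1 yields $|\phi_j-\theta_j|\le C\sqrt L$ in the limit model.

Let $B=U\cup\{j:\theta_j\ne0\}$, so that $|B|=q+K_0$. Then
$$W:=\sum_{j\in B}(\phi_j-\theta_j)^2\le C(q+K_0)L.$$

In the binary design, the coefficients outside $B$ vanish, and the intercept is $O_P(n^{-1/2})$ by (15) below. Thus $n\mathcal R=W+O_P(1)$.

In the categorical design, $n\mathcal R=\sum_j(\phi_j-\theta_j)^2$, and all levels outside $B$ have the same fitted value. Each step multiplies the total residual by $1-\alpha$, so in the limit $\sum_j(\phi_j-\theta_j)=\sum_jZ_j$. By Cauchy–Schwarz,
$$\sum_{j\notin B}\phi_j^2\le\frac{2(\sum_jZ_j)^2+2|B|W}{p-|B|}=O_P(1)+o_P(1)\,W.$$
In both designs, the upper bound now follows from $K_0=O_P(\sqrt p)$.

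If $f^*=0$, then (6) and (8) give $Z_j^2\ge L/2$ for every used stump. Since also $\lambda_j\ge\alpha$, we get $n\mathcal R\ge cKL$ w.h.p., and $K\asymp_P\sqrt p$. ∎

### Proof of Proposition 1 for the categorical design

We may assume $\delta\le1/5$. Write $\mu_j=f^*(j)$. A uniform permutation consists of a *pattern*, which lists the level at each position, and an order within each level. All these components are independent.

Let $y^{r,j}\in\mathbb R^m$ list the targets of level $j$ in the order of permutation $r$. Put
$$v^{r,j}(\lambda)=(I-\lambda H)y^{r,j},\qquad z_{r,j}(\lambda)=m^{-1/2}\sum_lv^{r,j}_l(\lambda).$$

**Step 1: constructing the ideal scores.** Fix a level, drop its index, and condition on its $s$ orders. Let $\varepsilon\in\mathbb R^m$ be its noise and $Z=m^{-1/2}\sum_l\varepsilon_l$. Let $b_r$ have coordinates $(u_l-1/m)/\sqrt m$, placed according to order $r$. By (4), $b_r$ is orthogonal to $\mathbf 1$, has length $1+O(L/m)$, and has entries $O(L/\sqrt m)$. Moreover,
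$$z_r(\lambda)=(1-\lambda)(\theta+Z)+\lambda\big(\langle b_r,\varepsilon\rangle+(\theta+Z)/m\big).$$

Let $P$ project onto the left singular vectors of the matrix $(b_1,\dots,b_s)$ whose singular values are at least $L^{-2}$. Then $\|b_r-Pb_r\|\le L^{-2}$. These singular vectors are orthogonal to $\mathbf 1$ and have entries $O(L^3/\sqrt m)$.

Put $Q=P+\mathbf 1\mathbf 1^\top/m$. With an independent standard normal vector $\zeta$, define
$$Z'_r=\frac{\langle Pb_r,\varepsilon\rangle}{\|Pb_r\|},\qquad\tilde\varepsilon=(I-Q)\varepsilon+Q\zeta,\qquad\xi_r(\lambda)=\Pi\big((I-\lambda H)\tilde y^r\big)-h_m,$$
where $\tilde y^r$ is $\mu\mathbf 1+\tilde\varepsilon$ in order $r$. The vector $\tilde\varepsilon$ is standard normal and independent of $Q\varepsilon$. Given $\tilde\varepsilon$ and the orders, $(Z,Z'_r)$ is a standard normal pair. This proves properties 1 and 2.

For property 3, number the coordinates in order $r$. Coordinate $l$ of $(I-H)(I-\lambda H)\tilde y^r$ has the form $\tilde\varepsilon_l+\nu_l$, where $\nu_l$ depends only on earlier coordinates. We have $\mathbb E\nu_l^2\le C/l$. This follows from three facts: row $l>1$ of $H$ has length $(l-1)^{-1/2}$; Hardy's inequality gives $\|H\|\le2$; and $(I-H)\mathbf 1$ is the first basis vector, while $|\mu|\le1$.

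Hence $\mathbb E\xi_r(\lambda)=\sum_l\mathbb E\nu_l^2/l\le C$. Given the earlier coordinates,
$$\mathbb Ee^{-x(\tilde\varepsilon_l+\nu_l)^2/l}\le(1+2x/l)^{-1/2}\le e^{-x/l+x^2/l^2},$$
and iterating yields $\mathbb Ee^{-x\xi_r(\lambda)}\le e^{2x^2}$. The variable $\sqrt{\xi_r(\lambda)+h_m}$ is a 9-Lipschitz function of $\tilde\varepsilon$ with mean $O(\sqrt L)$. Gaussian concentration therefore gives the upper tail bound. Convexity holds because $\Pi$ is a sum of squares of affine functions of $\lambda$.

If $\mu=0$, then $\xi_r(\lambda)$ is a partial sum of
$$\sum_l\frac{\tilde\varepsilon_l^2-1}{l}+\sum_l\frac{2\tilde\varepsilon_l\nu_l+\nu_l^2}{l}.$$
The first series converges in mean square. The terms of the second have expected absolute value $O(l^{-3/2})$. This gives the limit $(\xi_0,\xi_1)$ used in Theorem 2.

By Gaussian union bounds, w.h.p. $\|\tilde\varepsilon-\varepsilon\|_\infty\le CL^{7/2}/\sqrt m$ in every level, and all targets are $O(\sqrt L)$. Consequently, w.h.p. and uniformly in $r,j,\lambda$,
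$$\begin{aligned}z_{r,j}(\lambda)&=(1-\lambda)(\theta_j+Z_j)+\lambda Z'_{r,j}+O(L^{-3/2}),\\ \Pi(v^{r,j}(\lambda))-h_m&=\xi_{r,j}(\lambda)+O(L^5/\sqrt m).\end{aligned}\tag{10}$$
The last error is $o(1)$ because $m\ge L^{11}$.

The set $A$ is independent of the patterns. By Lemma 2, its expected number of irrelevant stumps is at most $Cp\,\psi(L/2)\le Cp^{3/4}$. Thus $|A|\le2p^{1-\delta}$ w.h.p.

**Step 2: one supporting model.** Consider a prefix of $N\ge1$ examples. Let level $j$ have $n_j$ examples and target sum $R_j$ in it, and put $R=\sum_jR_j$. Suppose that $\sum_{j\in A}n_j\le N/3$.

Apply any finite sequence of stumps $j_t\in A$. Let $d_t$ be the increment on the leaf $\{x\ne j_t\}$, and put $V=\sum_t|d_t|$. Write $\rho_j$ for the current residual sum of level $j$ and $\rho$ for the total.

A step multiplies $\rho$ and $\rho_{j_t}$ by $1-\alpha$, and changes every other $\rho_j$ by $-n_jd_t$. Telescoping gives
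$$\sum_t\alpha|\rho|\le|R|,\qquad\sum_{t:\,j_t=j}\alpha|\rho_j|\le|R_j|+n_jV.$$
Since $d_t=\alpha(\rho-\rho_{j_t})/(N-n_{j_t})$, we obtain $\frac{2N}3V\le|R|+\sum_{j\in A}|R_j|+\frac N3V$. That is,
$$V\le V_N:=\frac3N\Big(|R|+\sum_{j\in A}|R_j|\Big).\tag{11}$$

Now take the difference between the model's value at level $j$ and $\lambda_jR_j/n_j$, with $0/0=0$. Its size does not increase when $j$ is chosen, and otherwise it moves by $d_t$. So it is at most $V_N$.

Consequently, if the $l$-th example of level $j$ has position $i$, and the preceding prefix satisfies our supposition, then
$$|G_i-v_l^{r,j}(\lambda_j)|\le V_{i-1},\qquad V_0:=0.\tag{12}$$

**Step 3: the size of the errors.** Put $i_0=p^{\delta/4}$. Call a level *early* in a permutation if it occurs among the first $i_0$ positions. W.h.p. the following statements hold in every permutation.

- (a) Every prefix has $n_j\le C_1(N/p+L)$ for all $j$, and $\sum_{j\in A}n_j\le C_1(Np^{-\delta}+L)$.
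- (b) The first $i_0$ positions contain distinct levels, none in $A$.
- (c) Every noise variable is $O(\sqrt L)$. Every sum of the first $k$ noise variables, within a level or overall, is $O(\sqrt{kL})$.
- (d) The first $L$ noise variables, and all overall running means of the noise, are at most $\log L$ in absolute value.

Statements (a) and (c) follow from hypergeometric and Gaussian tail bounds, with a union bound over polynomially many events. Statement (b) fails with probability at most $i_0^2/p+2i_0p^{-\delta}+o(1)$. Statement (d) follows from Gaussian tails and the strong law of large numbers.

By (a) and (b), Step 2 applies to every prefix. For $i\le i_0$, statements (b) and (d) give $V_{i-1}\le3\log L$. For $i>i_0$, statements (a) and (c) give
$$V_{i-1}\le CL^{3/2}(i^{-1/2}+p^{-\delta}).$$

Suppose that $i$ is the position of the $l$-th example of a level, with $l\ge2C_1L$. Then (a) gives $i\ge lp/(2C_1)\ge pL$, so every $n_j$ is at most $Ci/p$. Using $|R_j|\le n_j|\mu_j|+C\sqrt{n_jL}$ and $\|\mu\|_1\le p^{1-\delta}/\sqrt m$, we get
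$$V_{i-1}\le C\left(\frac{\|\mu\|_1}p+|A|\sqrt{\frac L{ip}}+\sqrt{\frac Li}\right)\le\frac{C\sqrt L\,p^{-\delta}}{\sqrt l}.$$

Put $\omega=p^{-\delta/9}$. Combining the last two bounds, for large $p$ and every $l$,
$$V_{i-1}\le\omega/\sqrt l\qquad\text{whenever }i>i_0.\tag{13}$$
The same calculation gives $V_n\le\omega/\sqrt m$, which proves the claim about $\phi_j$. It also follows that $|G_i|\le C\sqrt L$ for all $i$, and $|G_i|\le4\log L$ for $i\le L$.

**Step 4: the gains.** Let $G^j$ and $G^{-j}$ be the subsequences of $G$ inside and outside level $j$. Put $S_j=m^{-1/2}\sum_lG^j_l$ and $\bar S=p^{-1}\sum_jS_j$. By (3), up to a term independent of $j$, the gain equals
$$\frac p{p-1}(S_j-\bar S)^2-\big(\Pi(G^j)-h_m\big)-\big(\Pi(G^{-j})-\Pi(G)\big).\tag{14}$$

If $j$ is not early, then by (12) and (13) the error $e=G^j-v^{r,j}(\lambda_j)$ has $|e_l|\le\omega/\sqrt l$. Hence $|(e-He)_l|\le4\omega/\sqrt l$, and
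$$S_j=z_{r,j}(\lambda_j)+O(\omega),\qquad\Pi(G^j)=\Pi(v^{r,j}(\lambda_j))+O(\omega\sqrt L).$$
If $j$ is early, only the bound on $e_1$ changes, to $3\log L$. This adds $O(\log L/\sqrt m)$ to $S_j$. It changes $(e-He)_l$ by $O(l^{-1}\log L)$, and so adds $O(\sqrt L\log L)$ to $\Pi(G^j)$.

Outside $A$ we have $z_{r,j}(\lambda_j)=Z_j$. Therefore
$$|p\bar S|\le\Big|\sum_jZ_j\Big|+C\sum_{j\in A}(|\theta_j|+\sqrt L)+C(p\omega+i_0)\le Cp\omega.$$

It remains to bound the last term of (14). Take a sequence $w$ and put $w_l^*=\max_{k\le l}|w_k|$. Delete entry $i$. For each $l>i$, the preceding mean changes by at most $2w_l^*/(l-1)$, and the weight changes from $1/l$ to $1/(l-1)$. Thus $\Pi(w)$ changes by at most
$$C\left(\frac{(w_i^*)^2}{i}+\sum_{l>i}\frac{(w_l^*)^2}{l^2}\right).$$

Delete the entries of level $j$ from last to first. An entry at position $i>i_0$ costs $O(L/i)$, and by (a) these costs sum to $O(L^2/i_0)=o(1)$. An early level has one further entry, which costs $O(\log^2L)$ by the bounds on $G_i$ at the end of Step 3.

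Now combine these estimates with (10). Suppose that $j$ is not early. If the quantity squared in (5) has size at most $2L$, then (14) equals $g_{r,j}(\lambda_j)+o(1)$. Otherwise, both exceed $L^2$ by (6).

If $j$ is early, then $j\notin A$. Hence $\lambda_j=0$ and $g_{r,j}(0)\le L/2$, while (14) is at most $L/2+o(L)$. Both are clipped to $2L/3$. All these bounds are uniform in the sequence of stumps. ∎

### Proof of Proposition 1 for the binary design

Fix $p$ and $\theta$, and let $n\to\infty$. Write $O^*(\cdot)$ for a bound whose random constant is tight in $n$ and does not depend on the position or the sequence of stumps. Add a constant coordinate $X_{i0}=1$, and put $\lambda_0=\lambda(t)$ after $t$ iterations.

**Step 1: the supporting models.** For a prefix of length $N$, put $b_j(N)=N^{-1}\sum_{i\le N}X_{ij}Y_i$, with $b_j(0)=0$. Let $\Sigma$ be the empirical Gram matrix of the coordinates, and let $\rho$ be its largest off-diagonal entry in absolute value. By the law of the iterated logarithm, both $\rho$ and $b_j(N)$ are $O^*(N^{-0.4})$.

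Let $w$ be the model's coefficient vector. Then $e=b-\Sigma w$ lists the correlations of the residual with the coordinates. Suppose that $\rho\le1/(4p)$. A step with stump $j$ multiplies $e_0$ and $e_j$ by $1-\alpha$. With $d=\alpha(|e_0|+|e_j|)$, it moves $w$ by at most $2d$ in $\ell_1$ norm, and every other $e_l$ by at most $2\rho d$.

So $\|e\|_1$ falls by at least $d/2$, and the values of $d$ sum to at most $2\|b\|_1$. It follows that $\|w\|_1\le4\|b\|_1$ and $e_l=(1-\lambda_l)b_l+O(\rho\|b\|_1)$. Therefore
$$w_l=\lambda_lb_l(N)+O^*(N^{-0.8}).\tag{15}$$
The longest prefix with $\rho>1/(4p)$ has tight length. By (2), equation (15) holds for such prefixes too, since every nonzero leaf increment is a coordinate of a residual increment, up to sign.

**Step 2: the gains.** Put $T_j(N)=\sum_{i\le N}X_{ij}G_i$. For $l\ne j$, the sum $\sum_{i\le N}b_l(i-1)X_{il}X_{ij}$ is a martingale whose $i$-th increment has variance $O(1/i)$. By the Hájek–Rényi inequality, it is $O^*(N^{0.2})$. Hence (15) gives
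$$T_j(N)=\sum_{i\le N}\big(X_{ij}Y_i-\lambda_jb_j(i-1)\big)+O^*(N^{0.2})=\sum_{i\le N}\big(1-\lambda_j+\lambda_ju_i^{(N)}\big)X_{ij}Y_i+O^*(N^{0.2}),\tag{16}$$
where $u^{(N)}$ is the vector in (4).

The two leaves of stump $j$ have sums $(T_0\pm T_j)/2=O^*(N^{0.6})$ and sizes $N/2+O^*(N^{0.6})$. Thus $\Delta_{ij}=O^*(i^{-0.4})$, while $G_i=O^*(i^{0.1})$. The contribution of example $i$ to the penalty in (3) is therefore $2G_i^2/i+O^*(i^{-1.2})$. Its leading term does not depend on $j$, and the errors sum to $o_P(1)$ over $i>n_0$.

The least-squares gains of the two leaves add up to $(T_0^2+T_j^2)/N+O^*(N^{-0.2})$. Apply (3) at lengths $n$ and $n_0$ and subtract. Up to a term independent of $j$,
$$\Gamma_{r,j}=\frac{T_j(n)^2}n-\frac{T_j(n_0)^2}{n_0}+o_P(1),\tag{17}$$
uniformly over all sequences of stumps.

**Step 3: the Gaussian limit.** Equations (16) and (17) involve $3s+1$ weight vectors in $\mathbb R^n$. One is $\mathbf 1/\sqrt n$. Each permutation contributes $u^{(n)}/\sqrt n$ and, on its first $n_0$ positions, $\mathbf 1/\sqrt{n_0}$ and $u^{(n_0)}/\sqrt{n_0}$. All their entries tend to zero uniformly.

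These vectors are asymptotically orthonormal in probability. Within a permutation, and against $\mathbf 1/\sqrt n$, this follows from (4) and $n_0/n\to0$. Across permutations, the inner product of two independently permuted centered unit vectors has second moment $1/(n-1)$.

The vectors $(X_{ij}\varepsilon_i)_j$ are i.i.d. and centered, with identity covariance. The signal adds $\theta_j+o_P(1)$ to the sum weighted by $\mathbf 1/\sqrt n$, and $o_P(1)$ to the other sums. By the central limit theorem, the weighted sums converge jointly to $\theta_j+Z_j$, $Z'_{r,j}$, $\zeta_{r,j}$ and $\zeta'_{r,j}$. Here all the $Z$ and $\zeta$ variables are independent standard normals.

The right-hand side of (17) thus converges to (5), with
$$\xi_{r,j}(\lambda)=\big((1-\lambda)\zeta_{r,j}+\lambda\zeta'_{r,j}\big)^2.$$
These are ideal scores. Convergence in law allows us to couple the finitely many weighted sums with their limits so that the differences tend to zero in probability. Under this coupling, (15) with $N=n$ also gives $\phi_j=\lambda_j(\theta_j+Z_j)+o_P(1)$.

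Finally, choose $n^*(p,\theta)$ so that, for $n\ge n^*$, all these errors are below $1/p$ with probability at least $1-1/p$. ∎
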